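# Roundoff-Error Analysis of Averaged Conjugate-Gradient Algorithms with No Restriction on the Condition Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be real, symmetric and positive semidefinite, with condition number $\kappa\le\infty$. Let $\nu$ be the relative accuracy of matrix-vector and inner products in floating-point arithmetic without overflow or underflow. We introduce a class of shifted, restarted and averaged conjugate-gradient algorithms for $Ax=b$ which need to know only $\|A\|$ within a factor of two. For every $\varepsilon$ between an absolute multiple of $\nu$ and $1$, each of them attains backward error $\varepsilon$ with $O(\sqrt\kappa\,\ln(1+1/\sqrt{\kappa\varepsilon}))$ matrix-vector products, and never with more than $O(\varepsilon^{-1/2})$. No relation between $\nu$ and $\kappa$ is assumed. For $\kappa\ge2$ and large dimension, this cost has optimal order among deterministic algorithms, even in exact arithmetic. We also prove that if $\nu\kappa$ is below an absolute constant, then Woźniakowski's algorithms, unmodified, produce backward stable iterates, and his bound on their limiting error improves by a factor of order $\sqrt\kappa$.

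## 1. INTRODUCTION

This paper concerns the accuracy and the cost of conjugate-gradient (cg) algorithms for a large system $Ax=b$. Here $A\neq0$ is an $n\times n$ real symmetric positive semidefinite matrix and $b\ne0$. A hermitian system may be written as a real one of order $2n$. If $A$ is nonsingular we put $\alpha=A^{-1}b$ and $\kappa=\|A\|\,\|A^{-1}\|$ in the spectral norm; otherwise $\kappa=\infty$. We write $\|x\|_A=\|A^{1/2}x\|$.

The *backward error* of $x\neq 0$ is

$$\eta(x)=\frac{\|Ax-b\|}{\|A\|\,\|x\|}=\min\left\{\frac{\|\Delta A\|}{\|A\|}:\ (A+\Delta A)x=b\right\}.$$

Let $\zeta$ be the unit roundoff. Put $\nu=\zeta(C_1+C_2+1)$, where $C_1$ and $C_2$ are the error constants of a matrix-vector product and of an inner product (see Sec. 3). An algorithm is *well behaved*, or backward stable, if it computes a vector with $\eta(x)=O(\nu)$.

Woźniakowski [15] introduced a class $\Phi$ of cg algorithms. His main theorem assumes $2\zeta\kappa(C_1+2C_2+8)<1$ and bounds the limiting error by a quantity of order

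$$\nu\kappa\,\|A^{1/2}\|\,\limsup_k\|x_k\| \tag{1.1}$$

in the $A$-norm. This gives backward error of order $\nu\kappa$. He obtained good behavior by adding iterative refinement and assuming that $\zeta\kappa^2$ is at most of order one.

Bollen [3] later proved that steepest descent is well behaved when $\zeta\kappa$ is small enough. For the recurrences of Hestenes and Stiefel [9] and of Lanczos, the speed of convergence under rounding is analyzed in [7, 12], and the gap between the true and the updated residual in [8]. Bake, Carson and Ma [2] obtain backward error $O(n^{3/2}k^2\zeta)$ at some step $k$. The guarantees for solving $Ax=b$ in these works require the precision to be high relative to $\kappa$, or assume that the updated residual becomes small.

In exact arithmetic, Dereziński, Nakatsukasa and Rebrova [6] showed that $O(\varepsilon^{-1/2})$ matrix-vector products give backward error $\varepsilon$ for every $\kappa$. They left finite precision open. A matching lower bound appears in [5].

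Our main result removes the restriction on $\kappa$ in floating-point arithmetic, with no loss in the order of the cost. Define

$$M(\kappa,\varepsilon)=\sqrt\kappa\,\ln\Big(1+\frac1{\sqrt{\kappa\varepsilon}}\Big)\ \le\ M(\infty,\varepsilon)=\frac1{\sqrt\varepsilon}. \tag{1.2}$$

We construct a class $\Psi$ of algorithms which are given $\|A\|$ within a factor of two. There is an absolute constant $K$ such that, for $K\nu\le\varepsilon\le1$, each of them computes $x$ with

$$\eta(x)\le\varepsilon\quad\text{using at most } K\,M(\kappa,\varepsilon)\text{ matrix-vector products.} \tag{1.3}$$

The system may be singular and even inconsistent. The attainable level $K\nu$ depends neither on $\kappa$ nor on the number of steps. The algorithms use short recurrences and only the working precision. For $\kappa\ge2$ and large $n$, we show that every deterministic algorithm needs $M(\kappa,\varepsilon)/4-3/2$ products in the worst case, even without rounding errors.

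The analysis also sharpens the theorem of [15] for the class $\Phi$ itself. If $K\nu\kappa\le1$, which is the original hypothesis up to an absolute factor, then every algorithm in $\Phi$ satisfies

$$\limsup_k\|x_k-\alpha\|_A\le K\nu\sqrt\kappa\,\|A^{1/2}\|\,\|\alpha\|,\qquad \liminf_k\eta(x_k)\le K\nu. \tag{1.4}$$

The power $\sqrt\kappa$ is sharp. This extends Bollen's conclusion to all of $\Phi$.

Several ingredients of $\Psi$ come from earlier work. Averaging with weights inversely proportional to the squared residual norms is a form of residual smoothing [16]. Keeping the gradient orthogonal to one weighted sum of earlier gradients is an idea of Nemirovsky and Yudin [13]. Karimi and Vavasis [11] restore such a relation only when a test fails. A fixed shift of $A$ is used in [6], and decreasing shifts are used to remove logarithmic factors in [1]. Accelerated methods which tolerate absolute gradient errors are also known; see, e.g., [14]. That work bounds the objective value, which here controls the residual only with a loss of $\sqrt\kappa$. Our contribution is to show that these devices bring the residual itself to the rounding level at the optimal speed.

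Section 2 explains the averaging in exact arithmetic and proves the lower bound. Section 3 analyzes one step of an algorithm from $\Phi$ and proves (1.4). Section 4 defines $\Psi$ and proves (1.3). Section 5 discusses the conjecture of [15] and what remains open.

## 2. CONJUGATE-GRADIENT ITERATIONS AND THE BACKWARD ERROR

In this section the arithmetic is exact and $A$ is positive definite. In the form used in [15], the cg iteration is

$$z_k=x_k-c_kr_k,\qquad x_{k+1}=z_k-u_ky_k,\qquad r_k=Ax_k-b,\quad y_k=x_{k-1}-z_k. \tag{2.1}$$

Here $u_0=0$, and the other coefficients minimize the $A$-norm of the error along their lines. The residuals are mutually orthogonal.

Much less than orthogonality is needed for fast convergence. Fix $\tau>0$ and put

$$a_j=\frac{\tau^2}{\|r_j\|^2},\qquad S_k=\sum_{j\le k}a_j,\qquad p_k=\sum_{j\le k}a_jr_j.$$

The average $S_k^{-1}\sum_{j\le k}a_jx_j$ has residual $p_k/S_k$, and

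$$\|p_k\|^2=\|p_{k-1}\|^2+a_k\big[2(p_{k-1},r_k)+\tau^2\big].$$

Suppose only that at every step

$$(p_{k-1},r_k)\le\tau^2/2. \tag{2.2}$$

Then $\|p_k\|^2\le2\tau^2S_k$, so the average has residual at most $\sqrt2\,\tau$ once $S_k\ge1$.

The step from $x_j$ to $z_j$ lowers the squared $A$-norm error by at least $\|r_j\|^2/\|A\|$. Hence $\sum_j\|r_j\|^2\le\kappa\|r_0\|^2$. By the Cauchy–Schwarz inequality, $S_k\ge1$ as soon as $k+1\ge\sqrt\kappa\,\|r_0\|/\tau$. Unlike orthogonality, (2.2) can be tested at each step and restored by one line search. This is the basis of Sec. 4.

The cg iterates themselves do not satisfy (1.3). Take $b=e_1$, $x_0=0$, and the tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. For $k<n$ one has $x_k=(k,k-1,\dots,1,0,\dots,0)^T$ and $r_k=-e_{k+1}$. Thus $\eta(x_k)\ge k^{-3/2}/4$, and for large $n$ at least $(4\varepsilon)^{-2/3}$ steps are needed.

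We now bound the cost of any deterministic algorithm from below, by the adversary argument of [13].

**THEOREM 2.1.** *Let $2\le\kappa<\infty$ and $n\ge2k+3$. Suppose a deterministic algorithm accesses $A$ only through $k$ matrix-vector products. Suppose it returns $x$ with $\eta(x)\le\varepsilon$ for $b=e_1$ and every symmetric $A$ with spectrum in $[1/\kappa,1]$. Then*

$$k\ge \tfrac14M(\kappa,\varepsilon)-\tfrac32.$$

*Proof.* Let $a=(\kappa-1)/(4\kappa)$ and $\sinh\psi=(\kappa-1)^{-1/2}$. Let $T$ be tridiagonal with off-diagonal entries $-a$ and diagonal entries $2a\cosh2\psi=(\kappa+1)/(2\kappa)$. Its spectrum lies in $[1/\kappa,1]$.

We take $A=QTQ^T$ and choose the orthonormal columns of $Q$ while the algorithm runs, starting from $q_1=e_1$. Given the $i$th query $v_i$, choose $q_{2i}$ so that $v_i\in\operatorname{span}(q_1,\dots,q_{2i})$, and then choose any admissible $q_{2i+1}$. Since $T$ is tridiagonal, these columns determine $Av_i$. Finally choose $q_{2k+2}$ so that the output $x$ lies in the span of the first $m=2k+2$ columns, and complete $Q$.

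Let $\xi\in\mathbb R^m$ consist of the first $m$ components of $Q^Tx$, so that $\|\xi\|=\|x\|$. Components $2,\dots,m+1$ of $Q^T(Ax-b)$ form the vector $-aR\xi$. Here $R=I-2\cosh(2\psi)Z+Z^2$, and $Z$ is the nilpotent upper shift of order $m$. We have

$$R^{-1}=\sum_{j=1}^m\frac{\sinh2j\psi}{\sinh2\psi}Z^{j-1},\qquad \|R^{-1}\|\le\frac{\sinh (m\psi)\,\sinh((m+1)\psi)}{\sinh\psi\,\sinh2\psi}\le\frac{\kappa-1}2\sinh^2((m+1)\psi).$$

Therefore $\varepsilon\ge\eta(x)\ge[2\kappa\sinh^2((m+1)\psi)]^{-1}$. Since $\psi\le(\kappa-1)^{-1/2}$ and $\operatorname{arsinh}t\ge\ln(1+t)$,

$$2k+3\ge\sqrt{\kappa-1}\,\ln\Big(1+\frac1{\sqrt{2\kappa\varepsilon}}\Big)\ge\frac12M(\kappa,\varepsilon).$$

The last step uses $\kappa\ge2$ and the concavity of $\ln(1+t)$. ∎

All matrices in this proof have the same spectrum, so knowing $\|A\|$ does not help. The case $\kappa=\infty$ follows by passing to the limit.

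## 3. ROUNDOFF-ERROR ANALYSIS OF THE CLASS Φ

We use the error model of [15]. The arithmetic is binary, each operation has relative error at most $\zeta$, and there is no overflow or underflow. Products satisfy

$$\|\mathrm{fl}(Ax)-Ax\|\le\zeta C_1\|A\|\,\|x\|,\qquad |\mathrm{fl}((x,y))-(x,y)|\le\zeta C_2\|x\|\,\|y\|.$$

The errors are otherwise arbitrary. The symbol $O(t)$ denotes a scalar or vector of size at most an absolute constant times $t$. These constants do not depend on the data, on $n,\zeta,C_1,C_2$, or on the step number. No higher-order terms are discarded.

To serve Sec. 4 as well, we consider a system $Bx=b$ with

$$B=B^T,\qquad 0<\lambda I\le B\le I,\qquad \|\mathrm{fl}(Bx)-Bx\|\le2\nu\|x\|,\qquad \nu\le\lambda.$$

Put $\alpha_B=B^{-1}b$ and define the exact quantities

$$r(x)=Bx-b,\qquad E(x)=\|x-\alpha_B\|_B^2,$$

$$V(x)=E(x)-\tfrac14\|r(x)\|^2,\qquad N(x)=\nu\Big(\|\alpha_B\|+\sqrt{E(x)/\lambda}\Big).$$

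They satisfy

$$\lambda E(x)\le\|r(x)\|^2\le E(x),\qquad \tfrac34E(x)\le V(x)\le E(x), \tag{3.1}$$

$$E(x+\xi)=E(x)+2(r(x),\xi)+\|\xi\|_B^2\le E(x)+2\|r(x+\xi)\|\,\|\xi\|. \tag{3.2}$$

The number $N(x)$ is the rounding level at $x$. It bounds both $\nu\|x\|$ and $\nu\|r(x)\|$, so the model gives

$$\mathrm{fl}(Bx-b)=r(x)+O(N(x)), \tag{3.3}$$

$$\mathrm{fl}((y,By))=\|y\|_B^2+O(\nu\|y\|^2), \tag{3.4}$$

$$\mathrm{fl}(x-sy)=x-sy+O\big(N(x)+N(x-sy)\big). \tag{3.5}$$

For (3.5) we used $\|sy\|\le\|x\|+\|x-sy\|$.

**ALGORITHM 3.1** (a $\Phi$-step from $x$ to $w$).

(i) Compute $\hat r=\mathrm{fl}(Bx-b)$. If $\hat r=0$, set $w=x$ and stop. One may also do so whenever $\|\hat r\|\le2\nu\|x\|$.

(ii) Compute $c=\mathrm{fl}\big((\hat r,\hat r)/(\hat r,B\hat r)\big)$ and $z=\mathrm{fl}(x-c\hat r)$.

(iii) Compute $w=\mathrm{fl}(z-\tilde uy)$. Here $y$ is any machine vector, and $\tilde u$ is any machine number between $0$ and $2u$, where $u=(y,r(z))/\|y\|_B^2$. If $y=0$, then $w=z$.

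For $B=A$ and $\|A\|=1$, every algorithm in $\Phi$ is a sequence of such steps; see (4.3)–(4.7) in [15]. The option in (i) covers its stopping test, after which the iterates are constant.

**LEMMA 3.1.** *There is an absolute $\delta_0>0$ with the following property. Let $\nu\le\delta\lambda$ with $\delta\le\delta_0$, and put $N=N(x)$. Then a $\Phi$-step is well defined and*

$$\sqrt{E(w)}\le\sqrt{E(x)}+O(N/\sqrt\lambda). \tag{3.6}$$

*If in addition $N\le\delta\|r(x)\|$, then*

$$E(w)\le E(x)-\tfrac78\|r(x)\|^2+O(N)\,\|r(w)\|. \tag{3.7}$$

*Proof.* If the step stops in (i), then (3.6) is trivial. This cannot happen under the additional assumption, because (3.3) then gives $\|\hat r\|\ge(\delta^{-1}-O(1))N>2\nu\|x\|$. So assume that (ii) and (iii) are executed.

By (3.4), $c=(1+O(\delta))\|\hat r\|^2/\|\hat r\|_B^2$, and hence $1-O(\delta)\le c\le2/\lambda$. Put $D=c\|\hat r\|^2$ and $z'=x-c\hat r$. Then $\|c\hat r\|_B^2=(1+O(\delta))D$. From (3.2) and (3.3),

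$$E(z')=E(x)-(1+O(\delta))D+O(Nc\|\hat r\|). \tag{3.8}$$

The last term is $O(N\sqrt{cD})\le D/2+O(N^2/\lambda)$. Thus $z'$ satisfies the bound (3.6).

Any vector $v$ satisfying a bound of the form (3.6) has $N(v)\le N+O(\nu N/\lambda)=O(N)$. Hence (3.5) gives $z=z'+O(N)$, and $z$ satisfies (3.6) too. For $w'=z-\tilde uy$ we have

$$E(w')=E(z)-\tilde u(2u-\tilde u)\|y\|_B^2\le E(z).$$

Using (3.5) again, $w=w'+O(N)$. This proves (3.6).

Now let $N\le\delta\|r(x)\|$. Then $\|\hat r\|=(1+O(\delta))\|r(x)\|$, so

$$D\ge(1-O(\delta))\|r(x)\|^2,\qquad N=O(\delta\sqrt D).$$

The last term of (3.8) is $O(ND/\|\hat r\|)=O(\delta D)$. Moreover,

$$\|r(z)\|\le\|r(x)\|+\|c\hat r\|_B+O(N)=O(\sqrt D).$$

By (3.2), for small $\delta_0$,

$$E(z)\le E(z')+O(\delta D)\le E(x)-\tfrac78\|r(x)\|^2.$$

Finally, (3.2) gives $E(w)\le E(w')+O(N)\|r(w)\|$, and (3.7) follows. ∎

A crude coefficient $\tilde u$ may make $r(w)$ much larger than $r(x)$, so (3.7) does not show that $E$ decreases. The function $V$ absorbs the last term, since

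$$O(N)\|r(w)\|\le\tfrac14\|r(w)\|^2+O(N^2). \tag{3.9}$$

**THEOREM 3.1.** *There is an absolute constant $K$ such that, if $A$ is positive definite and $K\nu\kappa\le1$, then every algorithm in $\Phi$ satisfies, for all $k$,*

$$\|x_k-\alpha\|_A\le\max\Big\{2\Big(1-\frac1{2\kappa}\Big)^{k/2}\|x_0-\alpha\|_A,\ \ K\nu\sqrt\kappa\,\|A^{1/2}\|\,\|\alpha\|\Big\}. \tag{3.10}$$

*Furthermore, $\eta(x_k)\le K\nu$ for infinitely many $k$.*

*Proof.* The error bounds are homogeneous, so we may take $\|A\|=1$, $B=A$ and $\lambda=1/\kappa$. Fix a sufficiently small absolute $\delta\le\delta_0$. Assume $\nu\kappa\le\delta/4$, and put $\rho=2\nu\|\alpha\|/\delta$. By (3.1),

$$N(x)\le\nu\|\alpha\|+\nu\kappa\|r(x)\|\le\delta\max\{\rho,\|r(x)\|\}.$$

*Case (i): $\|r(x_k)\|\ge\rho$.* By (3.7), (3.9) and (3.1),

$$V(x_{k+1})\le V(x_k)-\big(\tfrac58-O(\delta^2)\big)\|r(x_k)\|^2\le\Big(1-\frac1{2\kappa}\Big)V(x_k).$$

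*Case (ii): $\|r(x_k)\|<\rho$.* Then $E(x_k)\le\kappa\rho^2$, and (3.6) gives $V(x_{k+1})=O(\kappa\rho^2)$.

By induction, $V(x_k)\le\max\{(1-1/(2\kappa))^kV(x_0),\,O(\kappa\rho^2)\}$. This gives (3.10).

If case (i) held for all large $k$, then $r(x_k)$ would tend to zero, contradicting $\rho>0$. So case (ii) occurs infinitely often. In that case $\|x_k-\alpha\|\le\kappa\rho\le\|\alpha\|/2$, whence $\eta(x_k)\le4\nu/\delta$. ∎

In particular, $\limsup_k\|x_k-\alpha\|\le K\nu\kappa\|\alpha\|$, and the same holds with the $A$-norm on both sides. Thus $\Phi$ is numerically stable in both norms without iterative refinement. The tests in [15] sometimes ended with backward error of order $\zeta\kappa$. Under the hypothesis of Theorem 3.1 a plateau above $K\nu$ is temporary, although leaving it may take very many steps.

The power $\sqrt\kappa$ in (3.10) is attained. Let $\kappa$ be a power of two, $A=\operatorname{diag}(1,1/\kappa)$, $b=(1,0)^T$ and $x_0=(1,\zeta\kappa)^T$. The residual $(0,\zeta)^T$ is computed exactly. For $C_1\ge1$ it passes the stopping test of [15], and the error is $\|x_0-\alpha\|_A=\zeta\sqrt\kappa$.

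## 4. ROUNDOFF-ERROR ANALYSIS OF A CLASS OF AVERAGED CONJUGATE-GRADIENT ALGORITHMS

We supplement the $\Phi$-step by the averaging of Sec. 2 and by a line search which enforces (2.2).

The averages are accumulated by Kahan's compensated summation in the working precision. Its computed sum of $\ell$ numbers $d_i$ equals $\sum_i(1+\mu_i)d_i$ with $|\mu_i|\le2\zeta+O(\ell\zeta^2)$; see [10, Sec. 4.3]. We use only that $\mu_i=O(\zeta)$ when $\ell\zeta\le1$.

**ALGORITHM 4.1** (one cycle for $Bx=b$). Let $x_0$ and a machine number $\theta>0$ be given. Set $p_{-1}=0$, $s=0$, $v=0$ and $k=0$.

(i) Compute $r_k=\mathrm{fl}(Bx_k-b)$ and $a_k=\min\{2,\mathrm{fl}(\theta/(r_k,r_k))\}$, with $a_k=2$ if $r_k=0$. Add $a_k$ to $s$ and $\mathrm{fl}(a_kx_k)$ to $v$, both by compensated summation.

(ii) If $s\ge1$, set $m=k$ and return $\bar x=\mathrm{fl}(v/s)$.

(iii) Compute $p_k=\mathrm{fl}(p_{k-1}+a_kr_k)$. Obtain $w_k$ from $x_k$ by a $\Phi$-step with $\hat r=r_k$.

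(iv) Compute $t_k=\mathrm{fl}((p_k,Bw_k-b))$. If $t_k\le\theta/2$, set $x_{k+1}=w_k$. Otherwise compute

$$h_k=\mathrm{fl}\big(t_k/(p_k,Bp_k)\big),\qquad x_{k+1}=\mathrm{fl}(w_k-h_kp_k).$$

Increase $k$ by one and go to (i).

In the next lemma, the error in every residual may be a fixed fraction of the target $\tau$, however long the cycle is.

**LEMMA 4.1.** *There is an absolute $\delta_1>0$ with the following property. Let $\tau=\sqrt\theta$, $\delta\le\delta_1$, and*

$$\nu\le\delta\lambda,\qquad \nu\|\alpha_B\|\le\delta\tau,\qquad \|r(x_0)\|\le14\tau. \tag{4.1}$$

*Then Algorithm 4.1 does not break down, and it stops with*

$$m\le20/\sqrt\lambda,\qquad \|r(\bar x)\|\le\tfrac32\tau.$$

*Proof.* Measure all vectors in units of $\tau$, so that $\tau=\theta=1$. We prove by induction that, whenever $x_k$ is formed,

$$V(x_k)+\frac12\sum_{j<k}\|r(x_j)\|^2\le\frac{196}\lambda, \tag{4.2}$$

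$$(p_{k-1},r(x_k))\le0.51,\qquad \|p_{k-1}\|\le2,\qquad \|r(x_j)\|^2\ge\tfrac12\quad(j<k). \tag{4.3}$$

For $k=0$ this follows from (3.1) and (4.1). Assume it for all indices up to $k$. Earlier steps enter the estimates below only through (4.2) and (4.3), so the implied constants do not grow with $k$.

*The weighted sums.* For $j\le k$, (4.2) gives $E(x_j)=O(1/\lambda)$. Hence

$$N(x_j)=O(\delta),\qquad r_j=r(x_j)+O(\delta). \tag{4.4}$$

Also (4.2) and (4.3) give $k\le784/\lambda$, so $(k+1)\nu=O(\delta)$. Let $S_k=\sum_{j\le k}a_j$ be the exact sum of the computed weights. The current value of $s$ is $(1+O(\nu))S_k$.

For the analysis, define $p_k$ by the formula in (iii) even if the cycle stops at $k$. We have $a_j\le2$ and $a_j\|r_j\|^2\le1+O(\nu)$, so $a_j\|r_j\|=O(1)$. Thus, for $j\le k$,

$$p_j=p_{j-1}+a_jr_j+O(\nu). \tag{4.5}$$

By (4.3) and (4.4),

$$\|p_j\|^2\le\|p_{j-1}\|^2+a_j\big(1.02+1+O(\delta)\big)+O(\nu).$$

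Summing over $j$ gives

$$\|p_k\|^2\le2.1\,S_k+O(\delta). \tag{4.6}$$

*The $\Phi$-step.* Suppose the cycle does not stop at $k$. Then $a_k\le S_k\le1+O(\nu)$, and (4.6) gives $\|p_k\|\le2$. Since $a_k<2$, we have $a_k=(1+O(\nu))/\|r_k\|^2$, and so $\|r_k\|\ge1-O(\nu)$. By (4.4),

$$\|r(x_k)\|^2\ge\tfrac12,\qquad a_k=\frac{1+O(\delta)}{\|r(x_k)\|^2}. \tag{4.7}$$

Both parts of Lemma 3.1 now apply, with an absolute multiple of $\delta$ in place of $\delta$. They give $E(w_k)=O(1/\lambda)$, hence $N(w_k)=O(\delta)$, and

$$E(w_k)\le E(x_k)-\tfrac78\|r(x_k)\|^2+O(\delta)\|r(w_k)\|. \tag{4.8}$$

*The line search.* By (3.3) and $\|p_k\|\le2$,

$$t_k=(p_k,r(w_k))+O(\delta). \tag{4.9}$$

We claim that $(p_k,r(x_{k+1}))\le0.51$ and

$$E(x_{k+1})\le E(x_k)-\tfrac78\|r(x_k)\|^2+O(\delta)\|r(x_{k+1})\|+O(\delta^2). \tag{4.10}$$

If $t_k\le\frac12$, both claims follow from (4.8) and (4.9).

Let $t_k>\frac12$. Then $p_k\ne0$. By (3.4) the computed denominator of $h_k$ is positive, and

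$$t_k=h_k\big(\|p_k\|_B^2+O(\nu\|p_k\|^2)\big). \tag{4.11}$$

With (4.9), this yields $(p_k,r(w_k))=(1+O(\delta))h_k\|p_k\|_B^2$. Put $w'=w_k-h_kp_k$ and $D=\|h_kp_k\|_B^2$. Then

$$E(w')=E(w_k)-(1+O(\delta))D\le E(w_k)-D/2.$$

It follows that $D=O(1/\lambda)$ and $\|h_kp_k\|\le\sqrt{D/\lambda}=O(1/\lambda)$. By (3.5), $x_{k+1}=w'+O(\delta)$. Now (4.9) and (4.11) give

$$(p_k,r(x_{k+1}))=t_k-h_k\|p_k\|_B^2+O(\delta)=O(\nu\|h_kp_k\|\,\|p_k\|)+O(\delta)=O(\delta),$$

which is the first claim. Moreover,

$$E(x_{k+1})\le E(w_k)-D/2+O(\delta)\|r(x_{k+1})\|,$$

$$\|r(w_k)\|\le\|r(x_{k+1})\|+\sqrt D+O(\delta).$$

Combining these with (4.8), and using $O(\delta)\sqrt D\le D/2+O(\delta^2)$, we obtain (4.10).

As in (3.9), the bounds (4.10) and (4.7) imply

$$V(x_{k+1})\le V(x_k)-\tfrac58\|r(x_k)\|^2+O(\delta^2)\le V(x_k)-\tfrac12\|r(x_k)\|^2.$$

This completes the induction.

*The length of the cycle.* Since $k\le784/\lambda$ throughout, the cycle stops. By the Cauchy–Schwarz inequality, (4.2) and (4.7),

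$$m^2\le\sum_{j<m}\|r(x_j)\|^2\sum_{j<m}\|r(x_j)\|^{-2}\le\frac{392}\lambda(1+O(\delta))S_{m-1}\le\frac{400}\lambda.$$

*The output.* At termination $1-O(\nu)\le S_m\le3+O(\nu)$. Let $x^*=S_m^{-1}\sum_{j\le m}a_jx_j$. The map $r$ is affine, so (4.4) and (4.5) give

$$S_m\,r(x^*)=\sum_{j\le m}a_jr(x_j)=p_m+O(\delta).$$

By (4.6), $\|r(x^*)\|\le\sqrt{2.1}+O(\delta)$. The weights are positive, so compensated summation gives

$$\bar x=x^*+O\big(\nu\max_{j\le m}\|x_j\|\big)=x^*+O(\delta).$$

Since $\sqrt{2.1}<3/2$, the lemma follows. ∎

We apply the cycle to a sequence of shifted matrices. Assume that $\|A\|$ is known within a factor of two. Scaling $A$ by a power of two, and the solution by its reciprocal, is exact and preserves $\eta$. We may therefore suppose that

$$\tfrac1{20}\le\|A\|\le\tfrac15. \tag{4.12}$$

**ALGORITHM 4.2.** Put $\sigma_j=2^{-j}$ and $x^{(0)}=b$. For $j=1,2,\dots$, let $x^{(j)}$ be the output of Algorithm 4.1 with

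$$B=A+\sigma_jI,\qquad x_0=x^{(j-1)},\qquad \theta=\frac{\sigma_j^2}{64}\,\mathrm{fl}\big((x^{(j-1)},x^{(j-1)})\big).$$

Products with $B$ are computed as $\mathrm{fl}(\mathrm{fl}(Ax)+\sigma_jx)$.

For $j\ge1$ we have $\|B\|\le1$, and these products have error at most $2\nu\|x\|$, as Sec. 3 requires.

The class $\Psi$ consists of all versions of Algorithm 4.2 in which the choice of $y$ and $\tilde u$ in a $\Phi$-step takes at most two matrix-vector products and a fixed number of stored vectors. One step then takes at most six products. Neither $\kappa$ nor the tolerance is needed to form the vectors $x^{(j)}$.

We can now prove the main result.

**THEOREM 4.1.** *There is an absolute constant $K$ with the following property. Let $A$ be symmetric positive semidefinite and scaled as in (4.12), with $1\le\kappa\le\infty$. Let $b\ne0$ and*

$$K\nu\le\varepsilon\le1,\qquad J=\lceil\log_2(32/\varepsilon)\rceil.$$

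*Then, in the arithmetic of Sec. 3, every algorithm in $\Psi$ computes $x=x^{(J)}$ without breakdown, using at most $K\,M(\kappa,\varepsilon)$ matrix-vector products. This vector satisfies*

$$(A+\Delta A)x=b,\qquad \|\Delta A\|\le\varepsilon\|A\|,$$

*with a symmetric positive definite $\Delta A$.*

*Proof.* Note that $\varepsilon/64<\sigma_J\le\varepsilon/32$. Put $\alpha_j=(A+\sigma_jI)^{-1}b$. Expansion in eigenvectors of $A$ gives

$$\|\alpha_{j-1}\|\le\|\alpha_j\|\le2\|\alpha_{j-1}\|. \tag{4.13}$$

We show by induction that, for $0\le j\le J$,

$$\|(A+\sigma_jI)x^{(j)}-b\|\le\tfrac14\sigma_j\|\alpha_j\|. \tag{4.14}$$

Since $\|(A+\sigma_jI)^{-1}\|\le1/\sigma_j$, this inequality implies

$$\tfrac34\|\alpha_j\|\le\|x^{(j)}\|\le\tfrac54\|\alpha_j\|,\qquad \|(A+\sigma_jI)x^{(j)}-b\|\le\tfrac13\sigma_j\|x^{(j)}\|. \tag{4.15}$$

For $j=0$, (4.14) holds because $\|Ab\|\le\|b\|/5$ and $\|\alpha_0\|\ge5\|b\|/6$.

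Assume (4.14) for $j-1$. In cycle $j$ we have $\tau=(1+O(\nu))\sigma_j\|x^{(j-1)}\|/8$, and we take $\lambda=\lambda_{\min}(A)+\sigma_j$. By (4.13) and (4.15),

$$\|r(x_0)\|\le\big(\tfrac13\sigma_{j-1}+\sigma_j\big)\|x^{(j-1)}\|=\tfrac53\sigma_j\|x^{(j-1)}\|\le14\tau,$$

$$\nu\|\alpha_j\|\le\tfrac83\nu\|x^{(j-1)}\|\le\frac{22\nu}{\sigma_j}\,\tau.$$

Thus (4.1) holds with $\delta=22\nu/\sigma_j\le1408/K$, which is at most $\delta_1$ for large $K$. By Lemma 4.1 the residual of $x^{(j)}$ is at most

$$\tfrac32\tau\le\tfrac{15}{64}(1+O(\nu))\,\sigma_j\|\alpha_j\|\le\tfrac14\sigma_j\|\alpha_j\|.$$

This proves (4.14).

Let $g=b-(A+\sigma_JI)x$. As in [4], there is a symmetric $F$ with $Fx=g$ and $\|F\|=\|g\|/\|x\|$: take a multiple of a Householder reflection or of $I$. By (4.15), $\|F\|\le\sigma_J/3$. Then $\Delta A=\sigma_JI+F$ satisfies $(A+\Delta A)x=b$, and its eigenvalues lie in $[\frac23\sigma_J,\frac43\sigma_J]$. In particular, $\|\Delta A\|\le\varepsilon/24\le\varepsilon\|A\|$.

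It remains to count the products. In cycle $j$ we have $\lambda\ge\max\{1/(20\kappa),2^{-j}\}$. By Lemma 4.1 the cycle takes $O(\min\{\sqrt\kappa,2^{j/2}\})$ products. For $\kappa=\infty$ the total is $O(2^{J/2})=O(\varepsilon^{-1/2})$.

For finite $\kappa$, put $\gamma_j=2^{j/2}/\sqrt\kappa$. From $\ln t\ge1-1/t$ we get

$$\ln\frac{1+\gamma_j}{1+\gamma_{j-1}}\ge\Big(1-\frac1{\sqrt2}\Big)\frac{\gamma_j}{1+\gamma_j}\ge\frac17\min\{1,\gamma_j\}.$$

The logarithms telescope, and $\gamma_J\le8/\sqrt{\kappa\varepsilon}$. Hence

$$\sum_{j=1}^J\min\{\sqrt\kappa,2^{j/2}\}\le7\sqrt\kappa\,\ln(1+\gamma_J)\le56\,M(\kappa,\varepsilon).$$

Enlarging $K$ if necessary completes the proof. ∎

Taking $\varepsilon=K\nu$ and using $x-\alpha=A^{-1}(Ax-b)$, we obtain the counterpart of Corollary 4.1 of [15].

**COROLLARY 4.1.** *Let $A$ and $b$ be as in Theorem 4.1, and let $K\nu\le1$. With at most $K\,M(\kappa,K\nu)$ products, every algorithm in $\Psi$ computes $x$ such that*

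$$\|Ax-b\|\le K\nu\|A\|\,\|x\|.$$

*If $A$ is nonsingular, then also*

$$\|x-\alpha\|_A\le K\nu\sqrt\kappa\,\|A^{1/2}\|\,\|x\|,\qquad \|x-\alpha\|\le K\nu\kappa\|x\|.$$

The corresponding bounds in [15] contain $\kappa$, $\kappa$ and $\kappa^{3/2}$ in place of $1$, $\sqrt\kappa$ and $\kappa$, and they require $\nu\kappa$ to be small.

We end with an explicit member of $\Psi$ based on (2.1).

**EXAMPLE 4.1.** In the first step of a cycle take $\tilde u=0$. In step $k\ge1$ compute

$$y=\mathrm{fl}(x_{k-1}-z),\qquad g=\mathrm{fl}(Bz-b),\qquad t=\mathrm{fl}((y,g)),$$

and set

$$\tilde u=\begin{cases}\mathrm{fl}\big(t/(y,By)\big)&\text{if }|t|>12\nu\|y\|(\|z\|+\|g\|),\\[2pt] 0&\text{otherwise.}\end{cases}$$

The model gives $|t-(y,r(z))|\le3\nu\|y\|(\|z\|+\|g\|)$. The test is evaluated with relative error $O(\nu)$, so when it succeeds, $(y,r(z))/t\in[0.7,1.3]$. By (3.4), $\tilde u$ then lies between $0$ and $2u$ in all cycles covered by Theorem 4.1.

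In exact arithmetic each cycle of this algorithm is the cg iteration for $B$. The line search in (iv) is then never performed, because $t_k=0$. Under rounding it is performed when (2.2) is found to fail.

The choice $\tilde u=0$ at every step also belongs to $\Psi$. Thus Theorem 4.1 holds even when the $\Phi$-step is plain steepest descent.

## 5. FINAL COMMENTS

Theorems 2.1 and 4.1 determine, up to absolute constants, the worst-case deterministic cost of backward error $\varepsilon$ for large semidefinite systems with $\kappa\ge2$. As long as $\varepsilon\ge K\nu$, rounding errors change this cost by at most an absolute factor.

Conjecture 5.1 of [15] asks for a cg algorithm which converges at the Chebyshev rate until the relative $A$-norm error is of order $\zeta\kappa$. Let $A$ be positive definite and $K\nu\kappa\le\varepsilon'\le1$. Theorem 4.1 with $\varepsilon=\varepsilon'/\kappa$ gives $\|x-\alpha\|_A\le\varepsilon'\|x\|_A$ after $O(\sqrt\kappa\ln(2/\varepsilon'))$ products. This is the order of cost and accuracy which the conjecture predicts for $x_0=0$. We do not obtain its exact convergence factor.

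The constants have not been optimized, and no numerical tests are reported. The algorithms in $\Psi$ restart whenever the shift changes, so we do not claim that they retain the superlinear convergence of cg on favorable spectra. It would be useful to know whether Theorem 4.1 can be achieved without restarts, and whether it has an analogue for indefinite systems.
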